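# How Much Does a Surrogate Narrow a Simultaneous Confidence Corridor? Guarantees from the Voxelwise $R^2$ Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic surrogate functional regression (SSFR) screens surrogate images by a voxelwise measure $R^2(\mathbf z)$ and reports its findings through simultaneous confidence corridors (SCCs). The measure determines standard errors, but a corridor also depends on spatial correlations, which the surrogate changes. We ask what the $R^2$ map alone guarantees about the corridor.

The answer is a Gaussian comparison inequality with a remainder. When a covariance decreases in the Loewner order, every equal-tailed corridor can be narrowed, at all voxels at once, by exactly as much as the pointwise interval. For two-sided corridors we obtain nearly the same constant: $1.914$ at the 95% level, against an upper limit of $1.960$. At these confidence levels the inequalities strengthen Anderson's theorem and its recent one-sided analogue.

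Explicit examples show that the resulting guarantee for SSFR is essentially the best available from the $R^2$ map. They also show that an informative surrogate can widen the studentized SCC on almost the whole domain. A change in the supremum statistic removes this defect.

## 1. Introduction

Imaging studies often observe an expensive modality for only some participants, while a synthetic version is available for all. Wang et al. (2026) introduced SSFR to use such images without trusting their mean structure. Their equation (10) approximates the variance of SSFR, relative to observed-data image-on-scalar regression (ISR), by

$$
v(\mathbf z)=c\{1-R^2(\mathbf z)\}+\pi R^2(\mathbf z). \tag{1}
$$

Here $\pi$ is the observed fraction and $c\ge1$ is the cost of estimating the co-kriging operator. They recommend screening surrogates by this ratio, and they find narrower SCCs in simulations and in data from the Alzheimer's Disease Neuroimaging Initiative (ADNI).

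For a scalar parameter, a variance ratio determines the gain in interval width (Chen et al., 2026; Mani et al., 2025). For an image it does not. A surrogate that explains smooth variation leaves a rougher error field, so the critical value can rise while the standard errors fall.

Existing Gaussian comparisons leave the net gain unquantified. Slepian (1962) requires equal variances. Anderson (1955) shows that reducing a covariance cannot lower the probability of a symmetric convex set. Fogarty (2026) proves the same for convex sets of probability at least $1/2$, and Milman et al. (2026, Lemma 1.13) do so for centered convex sets. Latała and Oleszkiewicz (1999) give sharp quantitative bounds, but for proportional covariances. For a general surrogate with $c=1$, these results say only that the old corridor remains valid.

We split the ISR half-width into the pointwise half-width and an additive *multiplicity margin*. We show that the pointwise part may be multiplied by $\sqrt{v(\mathbf z)}$ at each voxel, while the margin is multiplied by $\sqrt c$. In the worst case, a large $R^2$ does nothing to reduce the margin.

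There are three contributions. First, we prove one-sided and two-sided comparison inequalities in which each constraint is tightened according to its own reduction in standard deviation. Second, we derive the corridor analogue of (1), with examples establishing its optimality up to an explicit small gap. Third, we construct an SCC whose width is monotone in the covariance at every voxel.

Section 2 describes the model, and Section 3 states the theory. Section 4 introduces the monotone SCC, Section 5 evaluates the bounds at ADNI values, and Section 6 discusses limitations. Proofs are in the Supplement.

## 2. SSFR and Its Error Field

### 2.1 Joint Model and Two-stage Estimator

We work in the setting behind (1): jointly Gaussian errors, a surrogate of rank $L$, and no penalty. Let $\Omega\subset\mathbb R^3$ be compact with no isolated points. Conditionally on the covariates and the observed set $\mathcal I_O$, assume

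$$
\mathbf S_i=\mathbf B^\top\mathbf X_i+\mathbf e_i,\qquad
Y_i(\mathbf z)=\mathbf X_i^\top\boldsymbol\alpha(\mathbf z)+\mathbf e_i^\top\mathbf U(\mathbf z)+\zeta_i(\mathbf z).
$$

The vector $\mathbf S_i$ holds $L$ prespecified scores of the surrogate image, such as spline coefficients. The $\mathbf e_i$ are i.i.d. centered Gaussian vectors. The $\zeta_i$ are i.i.d. continuous centered Gaussian fields independent of them, and $\mathbf U$ is continuous. If images are first projected onto a spline space, $Y_i$ denotes the projection.

Write $\Sigma_E$ and $\Sigma_\zeta$ for the covariance kernels of $\mathbf e_i^\top\mathbf U$ and $\zeta_i$. Assume that their sum has positive diagonal. Then

$$
R^2(\mathbf z)=\frac{\Sigma_E(\mathbf z,\mathbf z)}{\Sigma_E(\mathbf z,\mathbf z)+\Sigma_\zeta(\mathbf z,\mathbf z)}.
$$

Stage 1 computes the least-squares estimate $\widehat{\mathbf B}$ from all $n$ subjects. Stage 2 regresses $Y_i$ on $(\mathbf X_i,\mathbf S_i)$ over $\mathcal I_O$, giving $(\widehat{\boldsymbol\nu},\widehat{\mathbf U})$. We assume that this design has full rank, and we allow positive weights determined by the covariates and $\mathcal I_O$. The SSFR estimator is $\widehat{\boldsymbol\alpha}=\widehat{\boldsymbol\nu}+\widehat{\mathbf B}\widehat{\mathbf U}$.

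Fix a coefficient $\ell$ and write $\widehat\alpha_\ell=\sum_{i\in\mathcal I_O}\lambda_iY_i$. Let $a_n$ and $a_O$ be the $\ell$th diagonal entries of the inverse covariate Gram matrices for all subjects and for $\mathcal I_O$. Put

$$
\pi=a_n/a_O,\qquad c=\|\lambda\|^2/a_O.
$$

Both are observable, and $\pi=n_O/n$ when the two sample second-moment matrices agree. The unweighted ISR error $G_I$ has covariance $a_O(\Sigma_E+\Sigma_\zeta)$. Denote its standard deviation by $\sigma(\mathbf z)$.

**Proposition 2.1.** *We have $0<\pi\le1\le c$. Conditionally on the Stage-1 residuals, $\widehat\alpha_\ell-\alpha_\ell$ is a centered Gaussian field $G_S$ with covariance $a_O(\pi\Sigma_E+c\Sigma_\zeta)$.*

This standard double-sampling calculation makes (1) exact. Statements about SSFR below refer to this conditional law.

### 2.2 Two Notions of Validity

Fix a level $1-\delta$ with $0<\delta\le1/5$. A continuous half-width $H$ is *valid* for a field $G$ if

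$$\Pr(|G|\le H\text{ on }\Omega)\ge1-\delta.$$

This is the notion used by Wang et al. (2026). We call $H$ *tail-valid* if $\Pr(G\le H\text{ on }\Omega)\ge1-\delta/2$. This is the equal-tailed notion, and it implies validity. With $\bar\Phi=1-\Phi$, put

$$
\kappa_0=\bar\Phi^{-1}(\delta/2),\qquad
\kappa_*=\bar\Phi^{-1}\!\left(\frac{\delta}{2-4\delta}\right).
$$

These constants are $1.960$ and $1.914$ at the 95% level, and $2.576$ and $2.569$ at the 99% level.

Statements about corridors have *two readings*: with "valid" and $\kappa=\kappa_*$, or with "tail-valid" and $\kappa=\kappa_0$. In either reading, the studentized critical values $q_I$ and $q_S$ are the least numbers for which $q_I\sigma$ and $q_S\sigma\sqrt v$ are valid for $G_I$ and $G_S$. Both are at least $\kappa_0$.

## 3. Theoretical Properties

### 3.1 Gaussian Comparison with a Remainder

Let $X$ and $X'$ be centered Gaussian families on a countable index set. Denote their covariances by $\Sigma,\Sigma'$ and their standard deviations by $\sigma_i,\sigma_i'$. Put $D=\Sigma-\Sigma'$.

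**Theorem 3.1 (One-sided comparison).** *Suppose $D_{ii}\ge0$ and $D_{ij}\le\sqrt{D_{ii}D_{jj}}$ for all $i,j$, as holds when $\Sigma'\preceq\Sigma$. If $\kappa\ge0$ and $\Pr(X_i\le H_i\ \forall i)\ge\Phi(\kappa)$, then*

$$
\Pr\{X_i'\le H_i-\kappa(\sigma_i-\sigma_i')\ \forall i\}\ge\Phi(\kappa).
$$

**Theorem 3.2 (Two-sided comparison).** *Suppose $\Sigma'\preceq\Sigma$. If $\Pr(|X_i|\le H_i\ \forall i)\ge1-\delta$, then*

$$
\Pr\{|X_i'|\le H_i-\kappa_*(\sigma_i-\sigma_i')\ \forall i\}\ge1-\delta.
$$

A single coordinate shows that Theorem 3.1 is sharp, and that no constant above $\kappa_0$ is possible in Theorem 3.2. A closed convex set is a countable intersection of half-spaces. Dropping the remainder from Theorem 3.1 therefore gives the Gaussian theorem of Fogarty (2026). Taking $D_{ii}=0$ gives Slepian's inequality above the median.

**Remark 3.3 (Relation to Ehrhard's inequality).** Let $F$ be a nonsingular Gaussian distribution function, with subscripts denoting derivatives. At a point where $F=\Phi(\kappa)>1/2$, the estimate behind Theorem 3.1 is

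$$
-\sum_{i,j}f_if_jF_{ij}\ge\kappa\sum_i f_i^2F_i/\sigma_i. \tag{2}
$$

The concavity of $\Phi^{-1}\circ F$ (Ehrhard, 1983) gives the lower bound $\kappa(\sum_if_iF_i)^2/\phi(\kappa)$ instead; see Kolesnikov and Milman (2017). Combined with Gaussian isoperimetry, that bound yields (2) when $f\propto\sigma$. When $f$ is supported on a few voxels, however, it is quadratic in their share of the boundary measure, whereas (2) is linear. This linearity lets each voxel benefit from its own $R^2$.

### 3.2 Guaranteed Narrowing and Its Optimality

Proposition 2.1 gives $\pi\operatorname{Cov}(G_I)\preceq\operatorname{Cov}(G_S)\preceq c\operatorname{Cov}(G_I)$. This leads to the corridor analogue of (1).

**Theorem 3.4 (Guarantee from the $R^2$ map).** *In either reading, if $H$ is valid for ISR, then*

$$
H^\star(\mathbf z)=\kappa\sigma(\mathbf z)\sqrt{v(\mathbf z)}+\sqrt c\,\{H(\mathbf z)-\kappa\sigma(\mathbf z)\} \tag{3}
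$$

*is valid for SSFR. Moreover, if $v_{\min}$ and $v_{\max}$ are the extremes of $v$, then*

$$
\sqrt{\pi/v_{\max}}\,(q_I-\kappa)\le q_S-\kappa\le\sqrt{c/v_{\min}}\,(q_I-\kappa). \tag{4}
$$

To assess optimality, fix $\pi$, $c$, and continuous maps $\sigma>0$ and $0<R^2<1$. A *model* is a pair of continuous finite-rank kernels $(\Sigma_E,\Sigma_\zeta)$ that produces these maps. Define

$$
d(x)=\bar\Phi^{-1}\big(\delta/2-e^{-x^2/2}\big)-\kappa_0,
$$

with $d(x)=\infty$ if the argument is nonpositive. If $R^2$ is constant, set $d\equiv0$ instead. This correction is small at imaging thresholds: $d(4.69)\approx0.0003$ at the 95% level.

**Theorem 3.5 (Optimality).**

*(a) Let $H$ be continuous, with $x=\min H/\sigma>\kappa_0+d(x)$. Suppose a continuous $H'$ is valid for SSFR in every model in which $H$ is tail-valid for ISR. Then, at every voxel,*

$$
H'\ge\kappa_0\sigma\sqrt v+\sqrt c\,\{H-\kappa_0\sigma-d(x)\sigma\}.
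$$

*Models with a single surrogate score already force this bound.*

*(b) Write $I(B)=[\kappa_0+B,\ \kappa_0+B+d(\kappa_0+B)]$. For every $A>0$, there is a sequence of models along which the limit points of $q_I$ lie in $I(A)$ and those of $q_S$ lie in $I(A\sqrt{c/v_{\min}})$, in either reading. Another sequence has the same property with $\sqrt{\pi/v_{\max}}$ in place of $\sqrt{c/v_{\min}}$.*

Thus no rule based on $H,\sigma,R^2,\pi,c$ can improve (3) at any voxel by more than

$$
\sigma\{(\kappa_0-\kappa)(\sqrt c-\sqrt v)+\sqrt c\,d(x)\}. \tag{5}
$$

For equal-tailed corridors and constant $R^2$, this gap is zero. Letting $A\to\infty$ in (b) shows that both factors in (4) are best possible for every $R^2$ map.

## 4. Monotone SCCs

The upper bound in (4) depends on the voxel where the surrogate is most informative. A small, well-predicted region can therefore raise the studentized critical value everywhere.

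To prevent this, we measure the margin on the fixed ISR scale. For a continuous centered Gaussian field $G$ with standard deviation $\sigma_G$, let $\theta_G$ be the $(1-\delta)$ quantile of

$$
\sup_{\mathbf z\in\Omega}\frac{|G(\mathbf z)|-\kappa_*\sigma_G(\mathbf z)}{\sigma(\mathbf z)}, \tag{6}
$$

and set $H_G=\kappa_*\sigma_G+\theta_G\sigma$. This half-width is valid by construction. For ISR it is the usual studentized half-width.

**Corollary 4.1 (Monotonicity).** *If $\operatorname{Cov}(G')\preceq\operatorname{Cov}(G)$, then $\theta_{G'}\le\theta_G$. Hence, at every voxel,*

$$H_{G'}\le H_G-\kappa_*(\sigma_G-\sigma_{G'}).$$

Suppose the estimation cost is neglected, so that $c=1$. Adding surrogate scores, or subjects without a target image, then decreases the covariance of $G_S$. The corridor narrows wherever the standard error does, and it widens nowhere. In the bootstrap of Wang et al. (2026), the corresponding change is to use (6) as the supremum statistic.

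## 5. Illustration at the ADNI Values

Wang et al. (2026) report $n_O/n=260/585$ and an image-level $R^2$ of about $0.24$. The intercept entries of their Table 4 imply $q_I\approx4.69$. We insert these values with $c=1$, taking $R^2$ constant at first. This evaluates the bounds and is not a reanalysis of their penalized fit.

Here $\sqrt v=0.931$. By (4), the 95% studentized SCC narrows by between 2.8% and 23%. Theorem 3.5 supplies models approaching reductions of 2.9% and 22%. The reported reductions, 6.5% to 8.3%, lie in this range. The gap (5) is below $0.004\sigma$.

Now raise $R^2$ close to one on an arbitrarily small patch. Theorem 3.5(b) gives models with $q_I\approx4.69$ and $q_S\approx6.05$. Outside the patch, the studentized SSFR corridor is then about 20% *wider* than the ISR corridor. The corridor of Section 4 remains at least 2.8% narrower everywhere.

The screening rule also changes. At $R^2\equiv0.24$, the variance falls for $c$ up to about $1.17$. A narrower corridor is guaranteed only for $c$ up to about $1.06$.

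## 6. Conclusion and Discussion

The $R^2$ map guarantees a reduction in the pointwise part of a corridor. Whether the multiplicity margin also falls depends on which spatial components the surrogate explains. The underlying comparisons apply to any variance reduction in a Gaussian field.

Three limitations remain. First, we have not determined the best two-sided constant, which lies in $[\kappa_*,\kappa_0]$. Second, the extremal models need increasingly fine spatial resolution, so the worst case on a fixed mesh can be milder. Third, the results concern population variances and quantiles of the unpenalized Gaussian estimator. They do not establish bootstrap consistency.

# Supplement

## A. Technical Proofs

For a Gaussian vector with positive standard deviations $\sigma_i$ and distribution function $F$, smooth near $t$, write

$$
J(f)=-\sum_{i,j}f_if_jF_{ij}(t)-\kappa\sum_i f_i^2F_i(t)/\sigma_i.
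$$

Vector inequalities, and expressions such as $a^2/\sigma$, are coordinatewise.

### A.1 Localization to Gaussians of Low Rank

The following is a Gaussian form of the localization lemma of Lovász and Simonovits (1993). Its mechanism is stochastic localization (Eldan, 2013) run under linear constraints, as in Eldan et al. (2022). We give a deterministic proof.

**Lemma A.1.** *Let $g_0,\dots,g_k$ be smooth bounded functions on $\mathbb R^N$ with bounded derivatives through order three. Let $P_j(\mu,S)$ be the mean of $g_j$ under $N(\mu,S)$. If all $P_j(0,\Sigma)>0$, then all $P_j(\mu,S)>0$ for some $\mu$ and some $0\preceq S\preceq\Sigma$ of rank at most $k$.*

*Proof.* Choose $\tau>0$ so small that

$$
\Psi(\mu,S)=\min_jP_j(\mu,S)-\tau(|\mu|^2+2\operatorname{tr}S)
$$

is positive at $(0,\Sigma)$. It attains its maximum over $\mu\in\mathbb R^N$ and $0\preceq S\preceq\Sigma$. Suppose a maximizer has rank greater than $k$. Then the range of $S$ contains a unit vector $e$ for which the derivatives $\partial_eP_j$, taken in $\mu$, all coincide.

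For small $\epsilon$, the matrix $S_\epsilon=S-\epsilon^2ee^\top$ is positive semidefinite. Also $P_j(\mu,S)=\mathrm E\,P_j(\mu+\epsilon Ze,S_\epsilon)$ for a standard normal $Z$. Since $Z$ and a random sign have the same first two moments, Taylor expansion gives

$$
P_j(\mu\pm\epsilon e,S_\epsilon)=P_j(\mu,S)\pm\epsilon\,\partial_eP_j(\mu,S)+O(\epsilon^3).
$$

The average of $\Psi$ at these two points is therefore $\Psi(\mu,S)+\tau\epsilon^2+O(\epsilon^3)$. This contradicts maximality. ∎

We apply the lemma to $k+1$ strict affine inequalities involving finitely many values of $F$. Orthant indicators can be approximated from above and below by products of smooth step functions. Their boundaries are null for the original law, because all $\sigma_i>0$. Each integrand can thus be replaced by a smooth minorant with positive mean. The original inequalities then hold for $N(\mu,S)$ and for all nearby Gaussian laws.

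### A.2 The One-sided Differential Inequality

**Lemma A.2.** *If $\Sigma$ is nonsingular, $\kappa\ge0$ and $F(t)>\Phi(\kappa)$, then for every $a\ge0$,*

$$
F(t-a)+F(t+a+\kappa a^2/\sigma)\le2F(t). \tag{A.1}
$$

*Consequently, $J(f)\ge0$ for every $f$.*

*Proof.* First, for scalars $b\ge\kappa$ and $x\ge0$,

$$
\bar\Phi(b-x)+\bar\Phi(b+x+\kappa x^2)\ge2\bar\Phi(b). \tag{A.2}
$$

Indeed, the difference of the two sides, divided by $\phi(b)$, equals

$$
\int_0^x2\sinh(by)e^{-y^2/2}dy-\int_x^{x+\kappa x^2}e^{-by-y^2/2}dy
\ \ge\ (b-\kappa)x^2e^{-x^2/2}.
$$

Suppose (A.1) fails. By Lemma A.1 with $k=1$, it fails for a vector $\mu+uZ$, where $Z$ is standard normal and $|u_i|\le\sigma_i$. The distribution function of this vector, again denoted $F$, still satisfies $F(t)>\Phi(\kappa)$.

Let $b_\pm=\min\{(t_i-\mu_i)/|u_i|:\pm u_i>0\}$, and let $x_\pm=a_i/|u_i|$ at a minimizing index. For an empty set, take $b_\pm=\infty$ and $x_\pm=0$. Then

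$$F(t)=1-\bar\Phi(b_+)-\bar\Phi(b_-),$$

so $b_\pm\ge\kappa$.

If $F(t-a)=0$, then (A.1) holds because $2F(t)>1$. Otherwise, retain only the minimizing constraints and use $|u_i|\le\sigma_i$ to get

$$
F(t-a)\le1-\sum_\pm\bar\Phi(b_\pm-x_\pm),
$$

$$
F(t+a+\kappa a^2/\sigma)\le1-\sum_\pm\bar\Phi(b_\pm+x_\pm+\kappa x_\pm^2).
$$

Adding these and applying (A.2) gives (A.1), a contradiction.

For the original law, take $a=\epsilon f$ with $f\ge0$. Expansion of (A.1) to second order gives $J(f)\ge0$. Finally, $F_{ij}\ge0$ for $i\ne j$, so $J(f)\ge J(|f|)$ for every $f$. ∎

### A.3 A Planar Estimate

The two-sided argument localizes to a plane. Let $K$ be a bounded convex polygon containing the origin, with sides in counterclockwise order. Side $i$ has outward unit normal $n_i$, counterclockwise unit tangent $T_i$, and distance $h_i$ from the origin. Let $\vartheta_i\in(0,\pi)$ be the turning angle between sides $i$ and $i+1$. Write $w$ for the standard planar Gaussian density, and $w_i$ for its value at their common vertex.

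Regard the Gaussian measure of $K$ as a function $F(h)$. Then $F_i$ is the integral of $w$ along side $i$. Differentiating this integral gives

$$
F_{i,i+1}=\frac{w_i}{\sin\vartheta_i},\qquad
F_{ii}=-h_iF_i-w_{i-1}\cot\vartheta_{i-1}-w_i\cot\vartheta_i.
$$

Therefore,

$$
J(f)=\sum_i(h_i-\kappa)F_if_i^2+
\sum_i\frac{w_i}{\sin\vartheta_i}
\{(f_i^2+f_{i+1}^2)\cos\vartheta_i-2f_if_{i+1}\}. \tag{A.3}
$$

The *shadow* of a set of sides consists of the points $r\mathbf x$, with $r>1$ and $\mathbf x$ on one of those sides.

**Lemma A.3.** *Suppose all $h_i\ge h_*>0$ and $0<\kappa\le\sqrt3\,h_*$. If $f$ is supported on a proper subset of the sides and $J(f)<0$, then the shadow of that subset has Gaussian measure at least*

$$\bar\Phi(\kappa)\{1-2\bar\Phi(h_*)\}.$$

*Proof. Step 1 (a Prüfer angle).* The form (A.3) splits over maximal runs of consecutive supporting sides. We may thus assume that $f$ is supported on sides $1,\dots,r$.

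Define an angle $\psi$ along this run, starting from $\pi/2$. At each vertex, including the initial one, subtract the turning angle. Along a side at distance $h$, let

$$
(w\tan\psi)'=(h-\kappa)w,\qquad |\psi|<\pi/2, \tag{A.4}
$$

where primes denote arc-length derivatives. Stop when a subtraction first gives $\psi\le-\pi/2$.

This must happen by the final vertex of the run. To see why, complete squares successively in (A.3). If $\psi$ is the angle at the end of side $i$, the accumulated coefficient of $f_i^2$ is $w_i\tan\psi$. Including the next vertex gives the pivot

$$
w_i(\tan\psi+\cot\vartheta_i)=\frac{w_i\cos(\psi-\vartheta_i)}{\cos\psi\,\sin\vartheta_i}.
$$

This is positive if $\psi-\vartheta_i>-\pi/2$. Eliminating $f_i$ then leaves the term $w_i\tan(\psi-\vartheta_i)f_{i+1}^2$, and (A.4) adds the contribution of the next side. If the construction never stopped, every pivot would be positive, contradicting $J(f)<0$.

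*Step 2 (a moving frame).* Put $e=n\cos\psi+T\sin\psi$, and let $e^\perp$ be its counterclockwise rotation by $\pi/2$. This frame is continuous through vertices. For the boundary point $\mathbf x$, write $\xi=\mathbf x\cdot e$ and $\eta=\mathbf x\cdot e^\perp$. Since $w'=-(\mathbf x\cdot T)w$, we have

$$
\psi'=\cos\psi\,(\xi-\kappa\cos\psi),\qquad h=\xi\cos\psi-\eta\sin\psi,
$$

$$
\xi'=\sin\psi+\eta\psi',\qquad \eta'=\cos\psi-\xi\psi'.
$$

Initially $e=T_0$, so $\eta=-h_0\le-h_*$. At the stopping vertex, $e^\perp$ belongs to the outer normal cone. Since $K$ contains the disc of radius $h_*$, we have $\eta\ge h_*$ there.

Choose a subarc on which $\eta$ passes from $-h_*$ to $h_*$, with $|\eta|<h_*$ in its interior. The formula for $h$ gives $\xi\ge0$ on this subarc. Also $\xi^2+\eta^2\ge h_*^2$, so $\xi\le\kappa/2$ forces $|\eta|\ge h_*/2$.

Call a point of the subarc *terminal* if $|\eta|=h_*$ or $\xi\le\kappa/2$. Restrict to the arc from the last terminal point with $\eta<0$ to the next terminal point, where $\eta>0$. Throughout this arc, $\xi\ge\kappa/2$. Each endpoint satisfies

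$$
|\eta|=h_*,\qquad\text{or}\qquad \xi=\kappa/2\ \text{ and }\ |\eta|\ge h_*/2. \tag{A.5}
$$

*Step 3 (a potential).* For $\xi,\eta>0$, define

$$
V(\xi,\eta)=\int_\eta^\infty\phi(y)\bar\Phi(\xi y/\eta)\,dy,
$$

and extend it oddly in $\eta$. With $\rho^2=\xi^2+\eta^2$, differentiation gives

$$
V_\xi=-\eta w/\rho^2,\qquad V_\eta=\xi w/\rho^2-\phi(\eta)\bar\Phi(\xi).
$$

Since $V\to0$ as $\eta\to0$, the extension is $C^1$ on $\{\xi>0\}$. Set

$$
W=V+\bar\Phi(\kappa)\Phi(\eta),\qquad
\Delta(\xi)=\Phi(\xi)-\Phi(\kappa),\qquad
b(\xi)=\phi(\xi)+\xi\Delta(\xi).
$$

Let $M$ be the shadow measure accumulated along the arc. Polar coordinates give $M'=wh/\rho^2$. By Step 2, $\xi\eta'-\eta\xi'=h-\rho^2\psi'$, and hence

$$
M'-W'=\phi(\eta)\cos\psi\,\{b(\xi)(\xi-\kappa\cos\psi)-\Delta(\xi)\}.
$$

Because $db/d\xi=\Delta$, we have $b\ge\phi(\kappa)>0$. The expression in braces is therefore at least $(\xi-\kappa)b-\Delta$. This last function vanishes at $\kappa$ and has derivative $(2\xi-\kappa)\Delta$. It is thus nonnegative for $\xi\ge\kappa/2$, which proves $M'\ge W'$.

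*Step 4 (endpoints).* At the final endpoint, $W\ge\bar\Phi(\kappa)\Phi(h_*)$. This is immediate in the first case of (A.5). In the second case, restricting the integral for $V$ to $[\eta,2\eta]$ gives

$$W\ge\bar\Phi(\kappa)\Phi(2\eta)\ge\bar\Phi(\kappa)\Phi(h_*).$$

Since $W(\xi,-\eta)=\bar\Phi(\kappa)-W(\xi,\eta)$, the initial endpoint has $W\le\bar\Phi(\kappa)\bar\Phi(h_*)$. Integrating $M'\ge W'$ finishes the proof. ∎

### A.4 The Two-sided Differential Inequality

The next proof separates positive and negative parts, as in the classical Krahn–Szegő argument for a second eigenvalue.

**Lemma A.4.** *Let $X$ be a nonsingular centered Gaussian vector, and let $F$ be the distribution function of $(X,-X)$. Take $\kappa=\kappa_*$. If $t=(H,H)$ and $F(t)>1-\delta$, then $J(f)\ge0$ for every $f=(g,-g)$.*

*Proof.* The function $F$ is smooth near $t$, with $F_{ij}\ge0$ for $i\ne j$. Hence $J(f)\ge J(f_+)+J(f_-)$, and symmetry gives $J(f_+)=J(f_-)$. Suppose both are negative. Define

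$$
t_\pm(s)=t+sf_\pm+\frac{\kappa s^2f_\pm^2}{2\sigma},\qquad
p_\pm(s)=F\{t_\pm(s)\}.
$$

Since $p_\pm''(0)=-J(f_\pm)>0$, some $\epsilon>0$ satisfies

$$
F(t)>1-\delta,\qquad p_\pm(0)+p_\pm(2\epsilon)>2p_\pm(\epsilon). \tag{A.6}
$$

Apply Lemma A.1 with $k=2$. The three inequalities then hold for a Gaussian vector with coordinates $\mu_i+u_i\cdot Z$, where $Z$ is standard normal in the plane and $|u_i|\le\sigma_i$.

After a small perturbation, the $u_i$ are nonzero and pairwise nonparallel, and no three constraint lines meet at $s=0$. Add three distant fixed constraints, also in general position, to make the polygons bounded. These changes preserve (A.6) and the bounds on $|u_i|$.

Denote the resulting polygons by $K_\pm(s)$, with $K_+(0)=K_-(0)=K$. For $s\ge0$, every side has distance at least $h_*=\bar\Phi^{-1}(\delta)$. The Mills ratio is decreasing and $\delta\le1/5$, so

$$\bar\Phi(\sqrt3h_*)\le e^{-h_*^2}\delta<\delta/2.$$

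Thus $0<\kappa<\kappa_0<\sqrt3h_*$.

The Gaussian measures of the sides vary continuously, so $p_\pm$ are $C^1$. They are smooth except where three lines meet. This occurs for only finitely many $s$, because each concurrency condition is a polynomial equation that fails at zero. By (A.6), there are smooth points $s_\pm\in(0,2\epsilon)$ with $p_\pm''(s_\pm)>0$.

Along either path, the distances $h_i(s)=\{t_{\pm,i}(s)-\mu_i\}/|u_i|$ satisfy

$$
\ddot h_i=\frac{\kappa f_{\pm,i}^2}{\sigma_i|u_i|}\le\kappa\dot h_i^2.
$$

Consequently, the form (A.3) for $K_\pm(s_\pm)$ satisfies $J(\dot h)\le-p_\pm''(s_\pm)<0$. Here $\dot h$ is supported on the sides indexed by $\operatorname{supp}f_\pm$.

Consider a ray from the origin that leaves $K_\pm(s_\pm)$ through one of these sides. The other constraints have not moved. The ray therefore leaves $K$ no later, through a side also indexed by $\operatorname{supp}f_\pm$.

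This observation has two consequences. First, these sides form a proper subset of the sides of $K_\pm(s_\pm)$. Otherwise every side of $K$ would be indexed by $\operatorname{supp}f_\pm$, making $p_\mp$ constant, contrary to (A.6). Second, their shadow is contained in the corresponding shadow for $K$.

The two shadows for $K$ lie outside $K$ and are disjoint up to a null set. Lemma A.3 now gives

$$
\delta>\Pr(Z\notin K)\ge2\bar\Phi(\kappa_*)(1-2\delta)=\delta,
$$

a contradiction. ∎

### A.5 Proofs of Theorems 3.1 and 3.2

*Step 1 (reductions).* By continuity of probability, it suffices to treat finite index sets. Increase all $H_i$ by the same small amount. The probability in the hypothesis then either equals one or increases strictly, because a Gaussian law has connected support.

Next add $\epsilon^2I$ to both covariances. This leaves $D$ unchanged and preserves the strict hypothesis for small $\epsilon$. Both modifications can be removed at the end, since the conclusion concerns a closed event. We may therefore assume nonsingular covariances and a strict hypothesis.

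*Step 2 (one-sided interpolation).* For $0\le s\le1$, put

$$
\Sigma(s)=\Sigma-sD,\qquad t_i(s)=H_i-\kappa\{\sigma_i-\sigma_i(s)\},
$$

where $\sigma_i(s)^2=\Sigma_{ii}(s)$. Let $p(s)$ be the distribution function of $N\{0,\Sigma(s)\}$ at $t(s)$. The Gaussian heat equation gives

$$
2p'(s)=-\sum_{i,j}D_{ij}F_{ij}-\kappa\sum_iD_{ii}F_i/\sigma_i(s). \tag{A.7}
$$

Since $F_{ij}\ge0$ off the diagonal, the right side is at least $J(f)$ with $f_i=\sqrt{D_{ii}}$. By Lemma A.2, $p'\ge0$ whenever $p>\Phi(\kappa)$. As $p(0)>\Phi(\kappa)$, it follows that $p(1)>\Phi(\kappa)$.

*Step 3 (two-sided interpolation).* Use the same path, with $\kappa=\kappa_*$, for the doubled vector $(X,-X)$. Write $D=\sum_rg_rg_r^\top$. Formula (A.7) becomes

$$2p'(s)=\sum_rJ\{(g_r,-g_r)\}.$$

Lemma A.4 makes this nonnegative whenever $p>1-\delta$. The conclusion follows as in Step 2. ∎

### A.6 Proofs of the SSFR Guarantees

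*Proof of Proposition 2.1.* With $\widehat{\mathbf e}_i=\mathbf S_i-\widehat{\mathbf B}^\top\mathbf X_i$, the model reads

$$
Y_i=\mathbf X_i^\top\{\boldsymbol\alpha+(\widehat{\mathbf B}-\mathbf B)\mathbf U\}
+\widehat{\mathbf e}_i^\top\mathbf U+\zeta_i.
$$

The SSFR estimator is the coefficient of $\mathbf X_i$ in the Stage-2 regression on $(\mathbf X_i,\widehat{\mathbf e}_i)$. Therefore,

$$
\widehat\alpha_\ell-\alpha_\ell=\{(\widehat{\mathbf B}-\mathbf B)\mathbf U\}_\ell+\sum_i\lambda_i\zeta_i.
$$

The residuals determine $\lambda$, and the residuals, $\widehat{\mathbf B}$ and $(\zeta_i)$ are mutually independent. The conditional covariance is thus $a_n\Sigma_E+\|\lambda\|^2\Sigma_\zeta$.

Since $\sum_i\lambda_i\mathbf X_i$ is the $\ell$th unit vector, the Gauss–Markov theorem gives $\|\lambda\|^2\ge a_O$. The ordering of the Gram matrices gives $a_n\le a_O$. ∎

*Proofs of Theorem 3.4 and Corollary 4.1.* By continuity, Theorems 3.1 and 3.2 apply on a countable dense subset of $\Omega$. Taking $(X,X')=(\sqrt c\,G_I,G_S)$ proves (3). With $H=q_I\sigma$, it gives

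$$
H^\star\le\{\kappa+\sqrt{c/v_{\min}}\,(q_I-\kappa)\}\sigma\sqrt v,
$$

which is the upper bound in (4).

Next take $(X,X')=(G_S,\sqrt\pi\,G_I)$. This shows that $\{\kappa+(q_S-\kappa)\sqrt{v/\pi}\}\sigma$ is valid for ISR, and the lower bound follows.

Finally, Theorem 3.2 shows that $\kappa_*\sigma_{G'}+\theta_G\sigma$ is valid for $G'$. Hence $\theta_{G'}\le\theta_G$. ∎

### A.7 Proof of Theorem 3.5

*Step 1 (construction).* Rescale so that $\sigma\equiv1$, and absorb $a_O$ into the kernels. Fix $\mathbf z_0\in\Omega$. Choose $k$ continuous bumps $0\le\chi_{kj}\le1$, each attaining one, with disjoint supports within distance $1/k$ of $\mathbf z_0$. For independent standard normals $Z,Z',Z_1,Z_2,\dots$, put

$$
\Xi_k=(2\log k)^{-1/2}\sum_{j=1}^kZ_j\chi_{kj}.
$$

Its variance $s_k^2(\mathbf z)$ tends uniformly to zero. Its supremum and infimum tend in probability to $1$ and $-1$.

For $A>0$ and large $k$, define two models through their explained and residual fields:

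| Model | Explained field | Residual field |
|---|---|---|
| 1 | $\sqrt{R^2}\,Z'$ | $\sqrt{1-R^2-A^2s_k^2}\,Z+A\Xi_k$ |
| 2 | $\sqrt{R^2-A^2s_k^2}\,Z'+A\Xi_k$ | $\sqrt{1-R^2}\,Z$ |

Both have exactly the prescribed maps. In each model, the standardized errors $G_I$ and $G_S/\sqrt v$ can be represented as

$$
g+B\Xi_k+o_P(1) \tag{A.8}
$$

uniformly on $\Omega$. Here $g$ is a continuous unit-variance field, linear in $(Z,Z')$. For ISR, $B=A$. For SSFR, $B=A\sqrt{c/v(\mathbf z_0)}$ in Model 1 and $B=A\sqrt{\pi/v(\mathbf z_0)}$ in Model 2.

*Step 2 (coverage).* Let $H$ be continuous, with $x=\min H$. The following hold for (A.8) when $k$ is large.

(i) If $H(\mathbf z_0)<\kappa_0+B$, then $H$ is not valid. Indeed, the largest absolute error near $\mathbf z_0$ is $|g(\mathbf z_0)|+B+o_P(1)$.

(ii) If $x>\kappa_0$ and $H(\mathbf z_0)>\kappa_0+B+d(x)$, then $H$ is tail-valid. The upper limit of the one-sided failure probability is at most

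$$
\Pr\{\sup g\ge x\ \text{ or }\ g(\mathbf z_0)\ge H(\mathbf z_0)-B\}.
$$

Since $|g|\le(Z^2+Z'^2)^{1/2}$, this is at most $e^{-x^2/2}+\bar\Phi\{H(\mathbf z_0)-B\}<\delta/2$. If $R^2$ is constant, then $g$ is spatially constant. The two events are then nested, so $d=0$ suffices.

*Step 3 (conclusion).* If (a) fails at $\mathbf z_0$, choose $A>0$ with

$$
\frac{H'(\mathbf z_0)-\kappa_0\sqrt{v(\mathbf z_0)}}{\sqrt c}<A<H(\mathbf z_0)-\kappa_0-d(x).
$$

In Model 1, which has one surrogate score, (ii) makes $H$ tail-valid for ISR. However, (i) applied to $H'/\sqrt v$ makes $H'$ invalid for SSFR. This proves (a).

For constant $H$, (i) and (ii) place every limit point of either critical value in $I(B)$, because $d$ is nonincreasing. To obtain (b), use Model 1 with $\mathbf z_0$ minimizing $v$, and Model 2 with $\mathbf z_0$ maximizing $v$. ∎
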